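# Loopless Variance Reduced Stochastic ADMM Shadows Exact ADMM: Tight Last-Iterate Rates Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Loopless variance reduced stochastic ADMM (LVR-SADMM) refreshes its full gradient with a small probability $p$ and uses neither averaging nor momentum. Its known guarantee requires strong convexity and a constraint matrix of full row rank. We analyze its general convex version without either condition. First, we prove that the stochastic iterates shadow those of exact-gradient ADMM for all time. The expected maximal squared deviation is controlled by the distance that the exact method travels before the first refresh, even if the problem has no solution. As a result, the stochastic method inherits the infeasibility certificates of the exact method and its polynomial rates on individual instances. Second, we determine the worst-case rate of the last iterate. With a bounded minibatch size and a step size of order $1/L$, the expected squared KKT residual after $k$ iterations is $\Theta(\min\{k^{-1/2},(pk)^{-1}\})$. Thus the $1/k$ decay of exact ADMM sets in only after $1/p^2$ iterations, and with a loss of $1/p$. For general minibatch and step sizes, our bounds match up to a squared logarithm that is independent of $k$ and $p$. All the results also hold for the SAGA estimator.**

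***Index Terms*—Alternating direction method of multipliers (ADMM), last-iterate convergence, loopless algorithm, lower bound, variance reduction.**

## I. Introduction

Many learning problems with a large number of samples and a structured regularizer can be written as

$$\min_{x,y}\ \Big\{f(x)+h(y),\ \text{ s.t. }\ Ax+By=c\Big\},\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

A standard example is the graph-guided fused Lasso. There, $f_i$ is a logistic loss, $h$ is an $\ell_1$-norm, and $A$ stacks a graph matrix on top of the identity.

The alternating direction method of multipliers (ADMM) [2] handles $f$ and $h$ separately, but even its linearized form needs $n$ component gradients per iteration. SVRG-ADMM [4] lowers this cost with the estimator of [3]. Liu *et al.* [1] then replaced its outer loop by the coin flip of [5], [6]. They proved linear convergence of the resulting method, LVR-SADMM, when $f$ is strongly convex (SC) and $A$ has full row rank. They also gave a version for non-SC problems [1, Algorithm 2] and left its analysis open. The fused Lasso example satisfies neither of the two conditions in general.

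### A. Motivations

The purpose of variance reduction is to make a cheap stochastic iteration as useful as an exact one. For exact ADMM, the behavior of the last iterate is well understood. Its step length never increases, which yields a tight $\mathcal O(1/k)$ bound on the squared residual [8], [9]. When there is no solution, its steps converge to a vector that solvers use to certify infeasibility [10], [11].

These arguments fail for LVR-SADMM, because a stale snapshot can make the step length jump. The usual Lyapunov analysis does not repair them. It compares the iterates with a solution, which may not exist, and without strong convexity it only bounds averages over time. We therefore ask how much of the behavior of exact ADMM survives the coin flip, and what a small $p$ costs at the last iterate.

### B. Main Contributions

1) *Shadowing for All Time:* Theorem 1 shows that LVR-SADMM stays near the exact ADMM trajectory over an infinite horizon. It needs no strong convexity, rank condition, boundedness, or existence of a solution.
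2) *Tight Last-Iterate Rate:* Let $\nu$ be the product of the step size, the smoothness constant, and the minibatch variance factor. Theorems 2 and 3 show that the worst-case expected squared KKT residual, relative to the initial Lyapunov value, is of order
$$\frac1k+\nu\min\Big\{\frac1{pk},\frac1{\sqrt k}\Big\},$$
up to a factor $\log^2(1/\nu)$ in the second term.
3) *Choice of the Minibatch Size:* With single samples and $p=1/n$, the worst-case last iterate is eventually no better, per gradient evaluation, than that of exact ADMM. Minibatches of size about $\sqrt n$ gain a factor of about $\sqrt n$, and no fixed choice gains more.
4) *Inherited Behavior:* The iterates converge almost surely if and only if a KKT point exists. Their steps always have the same limit as those of exact ADMM (Corollary 1). Faster polynomial rates of exact ADMM on a given instance also carry over (Theorem 4).

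### C. Roadmap

Section II gives the assumptions and discusses earlier work. Section III presents the shadowing theorem, and Section IV presents the last-iterate rates. Section V concludes. All proofs are in the Supplementary Material that follows.

## II. Preliminaries

### A. Notations and Common Assumptions

Table I lists the notation. Throughout, $1\le b<n$. The symbols $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

TABLE I. NOTATIONS

| Notation | Definition |
|---|---|
| $\alpha$, $\beta$ | Step size ($\eta/\gamma$ in [1]) and penalty parameter |
| $b$, $p$ | Minibatch size and refresh probability, $p\in(0,1]$ |
| $\delta(b)$ | $(n-b)/(b(n-1))$ |
| $\nu$ | $\alpha L\delta(b)$ |
| $F(x)$ | The table $(\nabla f_1(x),\dots,\nabla f_n(x))$ |
| $\lvert a\rvert^2$ | $\frac{\alpha}{Ln}\sum_i\lVert a_i\rVert^2$ for a table $a=(a_1,\dots,a_n)$ |
| $\mathbb E_k$ | Expectation given the first $k$ iterations |

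The following assumptions hold in all statements.

*Assumption 1:* Every $f_i$ is convex and $L$-smooth.

*Assumption 2:* The function $h$ is proper, closed, and convex, and $h(y)+\frac\beta2\|z+By-c\|^2$ attains its minimum over $y$ for every $z$.

*Assumption 3:* $\alpha L\le 1/100$ and $\alpha\beta\|A\|_2^2\le1/2$.

Assumption 1 gives the cocoercivity inequality

$$|F(x)-F(x')|^2\le\alpha\langle\nabla f(x)-\nabla f(x'),x-x'\rangle. \tag{2}$$

A *KKT point* $(x^*,y^*,\lambda^*)$ satisfies $\nabla f(x^*)+\beta A^T\lambda^*=0$, $-\beta B^T\lambda^*\in\partial h(y^*)$, and $Ax^*+By^*=c$. We assume that one exists only where we say so.

### B. Related Work

For general convex problems, the rates known for SVRG-ADMM [4] and for related variance reduced splitting methods [12], [13] concern averaged iterates. Almost sure convergence, when a solution exists, is known for variance reduced root finding [14].

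Last-iterate rates have been obtained by changing the method, through momentum with varying parameters [15] or Halpern anchoring [16]. For plain and proximal SGD, last-iterate bounds on the objective appear in [17], [18]. They concern minimization rather than primal–dual iterations. Infeasibility detection is known for exact methods [10], [11] and, through normalized iterates, for randomized coordinate updates [24].

### C. Comparison With Related Work

The closest technique is that of Tamizholi *et al.* [19]. They bound the last residual of a nonexpansive stochastic iteration, under prescribed conditions on the noise, by restarting a noiseless iteration from a stochastic iterate. We use this device in (13) and in Step 4 of the proof of Theorem 2. In our setting the algorithm generates its own noise, and the main task is to find how large that noise can be, both in total and at a given time.

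We also use the primal–dual metric of [20], [21], the memory model of [5], and a Lyapunov term of the kind found in [1], [6]. Running two copies of an algorithm on common samples is standard [22], [23]. We apply it to copies that are one iteration apart.

To our knowledge, Theorems 1–4 are new. They describe the unmodified method and do not improve the oracle complexity of accelerated methods such as [15], [16].

## III. Loopless Stochastic ADMM Shadows Exact ADMM

### A. The Algorithm

Algorithm 1 stores one gradient per component. The pairs $(I_k,S_k)$ of index sets are independent and identically distributed. The set $I_k$ is uniform of size $b$, and $\mathbb P(i\in S_k)=p$ for every $i$.

**Algorithm 1** Loopless variance reduced stochastic ADMM

**Initialize:** $x^0$, $\lambda^0$, and $a^0=F(x^0)$. For $k=1,2,\dots$:

1. Draw $(I_k,S_k)$ and set $g^k=\frac1b\sum_{i\in I_k}\big(\nabla f_i(x^{k-1})-a_i^{k-1}\big)+\frac1n\sum_{i=1}^na_i^{k-1}$.
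2. Choose $y^k\in\arg\min_y\big\{h(y)+\frac\beta2\|Ax^{k-1}+By-c+\lambda^{k-1}\|^2\big\}$.
3. Set $v^k=\lambda^{k-1}+Ax^{k-1}+By^k-c$ and $x^k=x^{k-1}-\alpha(g^k+\beta A^Tv^k)$.
4. Set $\lambda^k=\lambda^{k-1}+Ax^k+By^k-c$.
5. Set $a_i^k=\nabla f_i(x^{k-1})$ for $i\in S_k$, and $a_i^k=a_i^{k-1}$ otherwise.

If an independent coin makes $S_k$ either the full index set or empty, this is [1, Algorithm 2], and a single snapshot represents the table. If $S_k=I_k$, the estimator is SAGA [7] with $p=b/n$. By *exact ADMM* we mean the same iteration with $g^k=\nabla f(x^{k-1})$.

### B. Convergence Analysis

*1) Convergence Criterion:* Step 2 gives $-\beta B^Tv^k\in\partial h(y^k)$. The other two KKT conditions at $(x^k,y^k,v^k)$ are measured by

$$\mathcal K^k:=\alpha^2\|\nabla f(x^k)+\beta A^Tv^k\|^2+\alpha\beta\|Ax^k+By^k-c\|^2 .$$

Let $J(z)=z+By-c$, where $y$ is a minimizer in Assumption 2. This value does not depend on the choice of minimizer. Since $\lambda^k=v^k+A(x^k-x^{k-1})$, the pair $u^k:=(x^k,v^{k+1})$ obeys $u^{k+1}=U(u^k,g^{k+1})$, where $U((x,v),g)=(x^+,v^+)$ is given by

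$$x^+=x-\alpha(g+\beta A^Tv),\qquad v^+=J\big(v+A(2x^+-x)\big). \tag{3}$$

Exact ADMM iterates $Tu:=U(u,\nabla f(x))$. The fixed points of $T$ are the pairs $u^*=(x^*,\lambda^*)$ that come from KKT points.

For $u=(x,v)$ and a state $s=(u,a)$, define

$$\|u\|_M^2:=\|x\|^2-2\alpha\beta\langle Ax,v\rangle+\alpha\beta\|v\|^2,\qquad \|s\|_\Phi^2:=\|u\|_M^2+\frac{|a|^2}{2p}.$$

Assumption 3 implies

$$\max\{\|x\|^2,\alpha\beta\|v\|^2\}\le2\|u\|_M^2\le4\big(\|x\|^2+\alpha\beta\|v\|^2\big). \tag{4}$$

The states $s^k=(u^k,a^k)$ form a time-homogeneous Markov chain. If a KKT point exists, we put $s^*=(u^*,F(x^*))$ and use the Lyapunov function $\Phi^k:=\mathbb E\|s^k-s^*\|_\Phi^2$.

*2) One-Iteration Analysis:* Both lemmas compare two arbitrary copies of the iteration. We write $\Delta$ for the difference between the copies.

*Lemma 1 (Pathwise Bound):* Let $u^+=U(u,g)$ and $u'^+=U(u',g')$, with minimizers $y,y'$ used in (3). Put

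$$\xi=\Delta g-\Delta\nabla f,\qquad D_f=\alpha\langle\Delta\nabla f,\Delta x\rangle,\qquad D_h=-\alpha\beta\langle\Delta v^+,B\Delta y\rangle .$$

Then $D_f\ge|\Delta F|^2$, $D_h\ge0$, and

$$\|\Delta u^+\|_M^2+\tfrac12\|\Delta u^+-\Delta u\|_M^2+D_f+2D_h\le\|\Delta u\|_M^2-2\alpha\langle\xi,\Delta x\rangle+8\alpha^2\|\xi\|^2. \tag{5}$$

If $u=u'$, then also $\|\Delta u^+\|_M\le\sqrt2\,\alpha\|\Delta g\|$.

*Lemma 2 (Two-Copy Bound):* If two states $s,s'$ are updated with the same draw $(I,S)$, then

$$\mathbb E\Big[\|\Delta s^+\|_\Phi^2+\tfrac18\|\Delta u^+-\Delta u\|_M^2+\tfrac18|\Delta F-\Delta a|^2+\tfrac1{12}(D_f+D_h)\Big]\le\|\Delta s\|_\Phi^2. \tag{6}$$

*3) Shadowing:* Given a state $s=(u,a)$, let $\bar u^k=T^ku$ be the exact trajectory, with first component $\bar x^k$. Let $t$ be geometric on $\{1,2,\dots\}$ with parameter $p$, like the time of the first refresh. Define

$$W(s):=\frac{|F(x)-a|^2}{p}+\mathbb E\Big[\|\bar u^t-u\|_M^2+\frac{|F(\bar x^t)-F(x)|^2}{p}\Big].$$

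The first term vanishes at the initialization of Algorithm 1.

*Theorem 1:* Start Algorithm 1 from any state $s=(u,a)$, and let $e^k=u^k-\bar u^k$. Whether or not a KKT point exists,

$$\sum_{k\ge0}\mathbb E|F(x^k)-a^k|^2\le6W(s), \tag{7}$$

$$\mathbb E\sup_{k\ge0}\|e^k\|_M^2+\sum_{k\ge0}\mathbb E\|e^{k+1}-e^k\|_M^2\le C\nu W(s). \tag{8}$$

Moreover, $W(s)\le|F(x)-a|^2/p+3\|u-Tu\|_M^2/p^2$.

*Remark 1:* The noise of the estimator comes from changes of the component gradients along the path. On the exact path, every such change is paid for by a decrease of the squared step length. This is why the total noise is finite even when the iterates escape to infinity.

### C. Problems With and Without Solutions

*Corollary 1:* Algorithm 1 has the following properties.

1) The steps $u^{k+1}-u^k$ and the violations $Ax^k+By^k-c$ converge almost surely and in mean square. Their limits are deterministic and equal those of exact ADMM.
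2) If there is no KKT point, then $\|u^k\|_M\to\infty$ almost surely.
3) If there is a KKT point, then $u^k$ converges almost surely to a fixed point of $T$. In addition, $k\sup_{i\ge k}\mathcal K^i\to0$ almost surely and in mean.

By the first part, any certificate read from the limiting step of exact ADMM can be read from the stochastic run without averaging.

## IV. Tight Last-Iterate Rates

### A. Upper and Lower Bounds

Besides $\mathcal K^k$, we consider the criterion of [4],

$$R(x,y):=f(x)+h(y)-f(x^*)-h(y^*)+\beta\langle\lambda^*,Ax+By-c\rangle\ge0 .$$

*Theorem 2:* If a KKT point exists, then for every $k\ge2$,

$$\mathbb E\mathcal K^k\le C\Phi^0\Big[\frac1k+\nu\log^2\frac1\nu\cdot\min\Big\{\frac1{pk},\frac1{\sqrt k}\Big\}\Big], \tag{9}$$

and $\alpha\,\mathbb ER(x^k,y^k)\le C\Phi^0/\sqrt k$.

The constraint violation alone already attains (9), up to the logarithm.

*Theorem 3:* Fix $n,b,p,\alpha,\beta,L$ with $\alpha L\le1/100$, any admissible law of $(I,S)$, and any $k\ge2$. There are a starting point and an instance of (1) that satisfies Assumptions 1–3 and has a KKT point, such that $\Phi^0=\|u^0-u^*\|_M^2>0$ and

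$$\alpha\beta\,\mathbb E\|Ax^k+By^k-c\|^2\ge c_0\Phi^0\Big[\frac1k+\nu\min\Big\{\frac1{pk},\frac1{\sqrt k}\Big\}\Big].$$

For bounded $b$ and $\alpha L=1/100$, the number $\nu$ is of constant order. The worst case of $\mathbb E\mathcal K^k/\Phi^0$ is then

$$\Theta\big(k^{-1/2}\big)\quad\text{for }k\le p^{-2},\qquad\qquad\Theta\big((pk)^{-1}\big)\quad\text{for }k\ge p^{-2}.$$

*Remark 2:* A uniformly random iterate has expected squared residual $\mathcal O(\Phi^0/k)$ for every $p$, by (11) and (12) below. Theorem 3 therefore separates the last iterate from a typical one. In the hard instance, the trajectory first meets a curved part of the loss shortly before time $k$, and the stale table causes a burst of variance. The instance depends on $k$, so there is no conflict with Corollary 1.

*Discussion 1:* Take $\alpha L=1/100$, $b\le n/2$, and $k\ge p^{-2}$. Then $\nu=\Theta(1/b)$, and LVR-SADMM uses $N=\Theta((b+pn)k)$ component gradients in expectation. Up to the logarithm, its worst-case last residual is of order

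$$(b+pn)\Big(1+\frac1{bp}\Big)\frac{\Phi^0}{N}.$$

For $b=1$ and $p=1/n$, the prefactor is $\Theta(n)$, the same as for exact ADMM. For every $b$ and $p$, it is at least $b+n/b\ge2\sqrt n$. For large $n$, the choice $b=\lceil\sqrt n\log n\rceil$ and $p=b/n$ gives $\mathbb E\mathcal K^k=\mathcal O(\Phi^0/k)$ with $\mathcal O(\sqrt n\log n)$ gradients per iteration. These comparisons measure accuracy relative to $\Phi^0$, whose table term depends on $p$, as in [1].

### B. Extension to Faster Instances

Exact ADMM often beats its worst-case rate on a given problem. The stochastic method then does so with the same exponent and unchanged parameters.

*Theorem 4:* Suppose that a KKT point exists, and that for some closed set $\mathcal U$ and some $r,\Lambda>0$,

$$\|T^{q+1}u-T^qu\|_M\le\Lambda q^{-r}\big(1+\|u-u^*\|_M\big)\qquad\text{for all }u\in\mathcal U,\ q\ge1 .$$

Let $\Omega$ be the event that all $u^k$ lie in $\mathcal U$. Then

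$$\mathbb E\Big[\mathbf 1_\Omega\sup_{i\ge k}\mathcal K^i\Big]=\mathcal O(k^{-2r}),$$

where the constant depends only on $r,\Lambda,p$, and $\Phi^0$.

One may take $\mathcal U$ to be the whole space or a ball. By Corollary 1, $\mathbb P(\Omega)\to1$ as the radius of the ball grows.

## V. Conclusion and Further Work

We showed that loopless variance reduced stochastic ADMM follows exact ADMM over an infinite horizon, with or without a solution. We also determined its worst-case last-iterate rate, which changes form after $1/p^2$ iterations.

We do not know whether the factor $\log^2(1/\nu)$ in (9) is needed. The analysis does not cover the dual reset or the momentum variants of [1]. It is also open whether a data-dependent refresh probability can suppress the bursts of Theorem 3 at constant amortized cost.

## Supplementary Material

### A. Proof of Lemma 1

The bound $D_f\ge|\Delta F|^2$ is (2). Since $-\beta B^Tv^+\in\partial h(y)$ in each copy, monotonicity of $\partial h$ gives $D_h\ge0$.

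Let $z=v+A(2x^+-x)$, so that $\Delta z-\Delta v^+=-B\Delta y$. Substituting (3) into the inner product of $\|\cdot\|_M$ gives

$$\langle\Delta u-\Delta u^+,\Delta u^+\rangle_M=\alpha\langle\Delta g,\Delta x^+\rangle+\alpha\beta\langle\Delta z-\Delta v^+,\Delta v^+\rangle .$$

The last term is $D_h$. Hence

$$\|\Delta u\|_M^2=\|\Delta u^+\|_M^2+\|\Delta u^+-\Delta u\|_M^2+2\alpha\langle\Delta g,\Delta x^+\rangle+2D_h .$$

If $\Delta u=0$, this identity and (4) prove the last claim of the lemma. In general, (4) gives

$$-2\alpha\langle\Delta g,\Delta x^+-\Delta x\rangle\le4\alpha^2\|\Delta g\|^2+\tfrac12\|\Delta u^+-\Delta u\|_M^2 .$$

We also have $4\alpha^2\|\Delta g\|^2\le8\alpha L|\Delta F|^2+8\alpha^2\|\xi\|^2\le D_f+8\alpha^2\|\xi\|^2$ and $\alpha\langle\Delta g,\Delta x\rangle=D_f+\alpha\langle\xi,\Delta x\rangle$. Together these prove (5). ∎

Taking $\xi=0$ in (5) shows that $T$ is nonexpansive, so exact step lengths are nonincreasing. It also shows that along two exact trajectories, $\sum_k|\Delta F|^2$ is at most their initial squared distance.

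### B. Proof of Lemma 2

Sampling without replacement gives $\mathbb E\xi=0$ and

$$\alpha^2\mathbb E\|\xi\|^2\le\nu|\Delta F-\Delta a|^2\le2\nu\big(|\Delta F|^2+|\Delta a|^2\big).$$

The table update gives $\mathbb E|\Delta a^+|^2=(1-p)|\Delta a|^2+p|\Delta F|^2$. Add this identity, divided by $2p$, to the expectation of (5). The expected decrease of $\|\Delta s\|_\Phi^2$ is then at least

$$\mathbb E\big[\tfrac12\|\Delta u^+-\Delta u\|_M^2+2D_h\big]+D_f-(\tfrac12+16\nu)|\Delta F|^2+(\tfrac12-16\nu)|\Delta a|^2 .$$

As $16\nu\le0.16$ and $D_f\ge|\Delta F|^2$, the last three terms sum to at least $\frac1{12}D_f+\frac14(|\Delta F|^2+|\Delta a|^2)$. This implies (6). ∎

We record three facts for later use. Put

$$\xi^k=g^{k+1}-\nabla f(x^k),\qquad\rho_k^2=\mathbb E\|u^{k+1}-u^k\|_M^2,\qquad\varphi_k^2=\mathbb E|F(x^k)-a^k|^2 .$$

First, $\mathbb E_k\xi^k=0$, and

$$\alpha^2\mathbb E_k\|\xi^k\|^2\le\nu|F(x^k)-a^k|^2,\qquad\|u^{k+1}-Tu^k\|_M\le\sqrt2\,\alpha\|\xi^k\|. \tag{10}$$

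Second, for $k\ge2$ the updates give

$$Ax^k+By^k-c=v^k-v^{k-1}+A(x^k-2x^{k-1}+x^{k-2}),$$

$$\alpha\big(\nabla f(x^k)+\beta A^Tv^k\big)=x^{k-1}-x^k-\alpha\xi^{k-1}+\alpha\big(\nabla f(x^k)-\nabla f(x^{k-1})\big).$$

Therefore

$$\mathcal K^k\le C\big(\|u^k-u^{k-1}\|_M^2+\|u^{k-1}-u^{k-2}\|_M^2+\alpha^2\|\xi^{k-1}\|^2\big). \tag{11}$$

Third, if a KKT point exists, every draw fixes $s^*$. Then (6) shows that $\Phi^k$ is nonincreasing and

$$\sum_{k\ge0}(\rho_k^2+\varphi_k^2)\le8\Phi^0. \tag{12}$$

### C. Proof of Theorem 1

Let $d_k=\mathbb E|F(x^k)-F(\bar x^k)|^2$. Apply (5) to the stochastic and exact trajectories, and sum. By (10), for every $N$,

$$\sum_{k=0}^N\Big(\tfrac12\mathbb E\|e^{k+1}-e^k\|_M^2+d_k\Big)\le8\nu\sum_{k=0}^N\varphi_k^2. \tag{13}$$

Introduce a reference table $\bar a^k$ with $\bar a^0=F(x)$. It is refreshed on the same sets $S_k$, but with gradients at $\bar x^{k-1}$. Then

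$$\mathbb E|a^{k+1}-\bar a^{k+1}|^2=(1-p)\mathbb E|a^k-\bar a^k|^2+pd_k,$$

and so

$$\sum_{k=0}^N\mathbb E|a^k-\bar a^k|^2\le\frac{|F(x)-a|^2}p+\sum_{k=0}^Nd_k .$$

Each entry $\bar a_i^k$ has the law of $\nabla f_i(\bar x^{\max\{k-t,0\}})$ with $t$ geometric. Thus

$$\sum_{k\ge0}\mathbb E|F(\bar x^k)-\bar a^k|^2=\mathbb E\sum_{k\ge t}|F(\bar x^k)-F(\bar x^{k-t})|^2+\sum_{k\ge1}\mathbb P(t>k)\,|F(\bar x^k)-F(x)|^2 .$$

The first sum compares the exact trajectories started at $\bar u^t$ and at $u$, so it is at most $\|\bar u^t-u\|_M^2$. In the second, $\mathbb P(t>k)\le\mathbb P(t=k)/p$. The right-hand side is therefore at most $W(s)-|F(x)-a|^2/p$.

Now write

$$F(x^k)-a^k=\big(F(x^k)-F(\bar x^k)\big)+\big(F(\bar x^k)-\bar a^k\big)+(\bar a^k-a^k).$$

The preceding bounds and (13) give

$$\sum_{k=0}^N\varphi_k^2\le3W(s)+6\sum_{k=0}^Nd_k\le3W(s)+48\nu\sum_{k=0}^N\varphi_k^2 .$$

Since $48\nu<1/2$, this proves (7). Inequality (13) then bounds the sum in (8).

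For the supremum, let $X=\mathbb E\max_{k\le N}\|e^k\|_M^2$, which is finite, and let $V=\alpha^2\sum_k\mathbb E\|\xi^k\|^2\le6\nu W(s)$. By (5),

$$\|e^k\|_M^2\le-2\alpha\sum_{i<k}\langle\xi^i,x^i-\bar x^i\rangle+8\alpha^2\sum_{i<k}\|\xi^i\|^2 .$$

The first sum is a martingale. Davis's inequality [27] bounds the expected maximum of a martingale by $C$ times the expected square root of the sum of its squared increments. With (4) and Cauchy–Schwarz, it gives $X\le C\sqrt{XV}+8V$. Hence $X\le CV$, and letting $N\to\infty$ proves (8).

Finally, $\|\bar u^t-u\|_M\le t\|u-Tu\|_M$, and

$$|F(\bar x^t)-F(x)|^2\le t\sum_{k\ge0}|F(\bar x^{k+1})-F(\bar x^k)|^2\le t\|u-Tu\|_M^2 .$$

The bound on $W(s)$ follows from $\mathbb Et=1/p$ and $\mathbb Et^2\le2/p^2$. ∎

We will also restart the comparison at a time $j$. Put

$$Z_j=\|u^j-Tu^j\|_M^2+|F(x^j)-a^j|^2,\qquad e_j^i=u^i-T^{i-j}u^j\quad(i\ge j).$$

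By (10), $\mathbb EZ_j\le2(\rho_j^2+\varphi_j^2)$. Theorem 1, (10), (11), and the monotonicity of exact step lengths give

$$\mathbb E_j\Big[\sup_{i\ge j}\|e_j^i\|_M^2+\sup_{i\ge j+2}\mathcal K^i+\sum_{i\ge j}\big(\|e_j^{i+1}-e_j^i\|_M^2+|F(x^i)-a^i|^2+\alpha^2\|\xi^i\|^2\big)\Big]\le\frac{CZ_j}{p^2}. \tag{14}$$

### D. Proof of Corollary 1

By (5), $T$ is an averaged map. For an averaged map on a Euclidean space, the following facts are classical [25], [26]. The steps $T^{k+1}u-T^ku$ converge to a limit independent of $u$. The sequence $T^ku$ converges to a fixed point if one exists, and tends to infinity in norm otherwise.

By (8), $e^{k+1}-e^k\to0$ almost surely and in mean square, and $e^k$ is almost surely bounded. The constraint violation is a linear function of two consecutive steps, as shown before (11). This proves parts 1) and 2).

If a KKT point exists, then $\sum_j\mathbb EZ_j<\infty$ by (12). Each restarted exact trajectory converges, so for every $j$,

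$$\limsup_{i,i'\to\infty}\|u^i-u^{i'}\|_M\le2\sup_{i\ge j}\|e_j^i\|_M .$$

By (14), the right-hand side tends to zero in mean square as $j\to\infty$. Thus $u^k$ converges almost surely. Its limit is a fixed point because $Z_j\to0$ almost surely.

By (14) again, the nonincreasing sequence $\sup_{i\ge k}\mathcal K^i$ is summable in mean, and hence almost surely. A nonincreasing summable sequence is $o(1/k)$. ∎

### E. Proof of Theorem 2

Fix $j\ge0$, and put

$$\theta^2=\frac{\Phi^0}{j+1},\qquad H=\min\Big\{\frac1p,\sqrt{j+1}\Big\},\qquad\sigma^2=\nu H\theta^2 .$$

We show that

$$\nu\varphi_j^2\le C\sigma^2,\qquad\rho_j\le4\theta+C\sigma\log(1/\nu). \tag{15}$$

Using (15) at $j=k-1$ and $j=k-2$, together with (10) and (11), then proves (9).

*Step 1 (a good starting time).* By (12), there is a deterministic $K\le j/2$ with $\rho_K^2+\varphi_K^2\le16\theta^2$. In particular,

$$\mathbb E\|s^{K+1}-s^K\|_\Phi^2=\rho_K^2+\tfrac12\varphi_K^2\le16\theta^2 .$$

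*Step 2 (regularity in time).* Start two copies at $s^K$ and $s^{K+1}$, and drive them with common fresh draws. The chain is time homogeneous, so after $i$ steps they have the laws of $s^{K+i}$ and $s^{K+i+1}$. Sum (6) along this coupling and apply the reverse triangle inequality in $L^2$. This gives

$$\sum_{i\ge K}\big[(\rho_{i+1}-\rho_i)^2+(\varphi_{i+1}-\varphi_i)^2\big]\le128\,\theta^2. \tag{16}$$

*Step 3 (the noise at a single time).* The sum $\sum_{i\ge K}\varphi_i^2$ is at most $8(j+1)\theta^2$ by (12), and at most $C\theta^2/p^2$ by (14). It is therefore at most $CH^2\theta^2$. For every $i\ge K$, Cauchy–Schwarz and (16) now give

$$\varphi_i^2=\sum_{l\ge i}(\varphi_l-\varphi_{l+1})(\varphi_l+\varphi_{l+1})\le CH\theta^2 .$$

This proves the first part of (15). It also shows that, for $K\le l\le j$,

$$\nu\sum_{i=l}^j\varphi_i^2\le C\sigma^2\min\{j-l+1,H\}. \tag{17}$$

*Step 4 (shrinking windows).* Restart the exact trajectory at a time $l\in[K,j]$. Its steps have length at most $\|u^l-Tu^l\|_M$, whose $L^2$ norm is at most $\rho_l+C\sigma$ by (10) and Step 3. Hence, for $i\ge l$,

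$$\rho_i\le\rho_l+C\sigma+\big(\mathbb E\|e_l^{i+1}-e_l^i\|_M^2\big)^{1/2}.$$

Let $\mu(q)=\min\{\rho_i:j-q<i\le j\}$. Apply (13) from time $l$ and use (17). For $1\le q\le j-l+1$, we obtain

$$\mu(q)\le\rho_l+C\sigma\Big(1+\sqrt{\min\{j-l+1,H\}/q}\Big). \tag{18}$$

Taking $l=K$ and $q_0=\lceil H/2\rceil\le j-K+1$ gives $\mu(q_0)\le4\theta+C\sigma$.

For $q\le q_0$, we claim that $\mu(\lceil q/2\rceil)\le\mu(q)+C\sigma$. Let $l$ attain $\mu(q)$. If $l$ lies in the smaller window, the claim is immediate. Otherwise, apply (18) with this $l$ and the window length $\lceil q/2\rceil$.

After $\lceil\log_2(1/\nu)\rceil$ halvings, we reach a length $q$ with $q-1\le\nu H$ and $\mu(q)\le4\theta+C\sigma\log(1/\nu)$. By (16),

$$\rho_j\le\mu(q)+\sqrt{128(q-1)}\,\theta\le\mu(q)+C\sigma .$$

This completes (15).

*Step 5 (the criterion $R$).* In the coupling of Step 2, the expected squared distance stays at most $16\theta^2$. Thus $\sqrt{\Phi^j}-\sqrt{\Phi^{j+1}}\le4\theta$, and

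$$\Phi^j-\Phi^{j+1}\le8\Phi^0/\sqrt{j+1}.$$

By (6) with $s'=s^*$, the expectations of $D_f$ and $D_h$ in the transition from $s^j$ are at most $96\Phi^0/\sqrt{j+1}$. By convexity, $\alpha R(x^k,y^k)$ is at most the sum of $D_f$ for $j=k$ and $D_h$ for $j=k-2$. This proves the second claim. ∎

### F. Proof of Theorem 3

Let $H=\min\{1/p,\sqrt k\}$. We must obtain the lower bound $c_0\Phi^0(1+\nu H)/k$.

Take $B=0$, $c=0$, $h=0$, and $A$ diagonal with positive entries. All component gradients will vanish at $0$ and at $x^0$. Then $u^*=0$ and $\Phi^0=\|u^0\|_M^2$.

By (3), a coordinate with $\alpha\beta A_{ll}^2=\sin^2\omega$ obeys

$$x^{j+1}=2\cos^2\omega\;x^j-\cos^2\omega\;x^{j-1}-\alpha(g^{j+1}-g^j). \tag{19}$$

When $g=0$, its solutions are $x^j=\operatorname{Re}[\varrho\,(e^{\mathrm i\omega}\cos\omega)^j]$ with $\varrho\in\mathbb C$. Each is produced by a suitable $(x^0,\lambda^0)$. Since $|e^{\mathrm i\omega}\cos\omega-1|=\sin\omega$, we have

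$$\alpha\beta(v^1)^2=(x^1-x^0)^2/\sin^2\omega\le|\varrho|^2 .$$

By (4), this coordinate contributes at most $4|\varrho|^2$ to $\Phi^0$.

*Case 1: $\nu H<48$.* Use $f_i=0$ and one coordinate with $\sin^2\omega=1/(2k)$. Choose $x^j=(\cos\omega)^{j-k}\cos((j-k)\omega)$. Then $|\varrho|^2=(1-\frac1{2k})^{-k}\le2$ and $\alpha\beta\|Ax^k\|^2=1/(2k)$, which suffices.

*Case 2: $\nu H\ge48$.* Here $\sqrt k\ge H\ge4800$. Set

$$\tau=\lceil10\sqrt k\rceil,\qquad m=\lfloor H/12\rfloor,\qquad j_0=k-1-m .$$

Write $x=(z,\zeta)\in\mathbb R^k\times\mathbb R$. Give $z_l$ the frequency $\omega_l=l/(k\tau)$, and give $\zeta$ the frequency $\pi/4$. Then $\alpha\beta\|A\|_2^2=1/2$.

*Step 1 (a signal that first exceeds a level after time $j_0$).* Start $\zeta$ and its multiplier at zero. Start $z$ on the gradient-free solution

$$\hat z_l^j=k^{-1/2}(\cos\omega_l)^{-t}\cos(t\omega_l),\qquad t=j_0+\tau-j .$$

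For $0\le j\le k-1$, we have $\tau/2\le t\le2k$. Since $-\ln\cos\omega_l\le\omega_l^2\le1/(100k)$, it follows that $1\le(\cos\omega_l)^{-t}\le1.03$. In particular, $\Phi^0\le5$.

Let $\ell(z)=k^{-1/2}\sum_lz_l$. Then $\ell(\hat z^j)=\psi(t)$, where

$$\psi(t)=\frac1k\sum_{l=1}^k(\cos\omega_l)^{-t}\cos(t\omega_l).$$

The derivative of a summand with frequency $\omega$ is

$$(\cos\omega)^{-t}\big[(-\ln\cos\omega)\cos t\omega-\omega\sin t\omega\big].$$

It is nonpositive on $[1,\pi\tau]$. Indeed, $\tan t\omega\ge\omega$ when $t\omega<\pi/2$, and both terms in the bracket are nonpositive when $\pi/2\le t\omega\le\pi$. Hence $\psi$ is nonincreasing on $[1,\pi\tau]$.

Next, $\psi(\tau)\ge\frac1k\sum_l\cos(l/k)\ge0.8$. For $\pi\tau\le t\le2k$, summing a geometric series gives

$$\psi(t)\le\frac1{k\sin(t/(2k\tau))}+0.03\le0.68 .$$

Finally, for $t\in[\tau/2,\tau]$ and $l\ge k/2$, the derivative of the summand is at most $-\omega_l(\sin\frac14-\omega_l)\le-1/(10\tau)$. We conclude that

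$$\ell(\hat z^j)\le\psi(\tau)\quad(0\le j\le j_0),\qquad\ell(\hat z^{k-1})\ge\psi(\tau)+\frac m{20\tau}. \tag{20}$$

*Step 2 (the losses).* Set

$$\kappa=\frac{\alpha L}2,\qquad\vartheta=\frac1{\sqrt{\kappa m}},\qquad w=\frac{\vartheta m}{160\tau}.$$

Since $\kappa m\ge\nu H/48\ge1$, we have $\vartheta\le1$. Let $\chi$ satisfy $\chi'(r)=\kappa\min\{\max\{r,0\},w\}$. Choose signs $\epsilon_i\in\{\pm1\}$ so that each sign occurs at least $n/3$ times, and define

$$f_i(z,\zeta)=\frac1\alpha\,\chi\big(\vartheta(\ell(z)-\psi(\tau))+\epsilon_i\zeta\big).$$

These functions are convex and $L$-smooth, and their gradients vanish at $0$. By (20) and induction, for every $j\le j_0$ we have $z^j=\hat z^j$ and $\zeta^j=0$, and all gradients and table entries are zero.

*Step 3 (all losses are in their linear range at time $k-1$).* Since $0\le\chi'\le\kappa w$, on every sample path the two parts of the estimator satisfy

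$$\alpha\|g_z\|\le2\vartheta\kappa w=\frac1{80\tau},\qquad\alpha|g_\zeta|\le2\kappa w .$$

Apply Lemma 1 to the $z$-block, regarding $g_z$ as an input to the nonexpansive gradient-free iteration. With (4), it gives

$$\|z^{k-1}-\hat z^{k-1}\|\le\sqrt2\cdot m\cdot\frac{\sqrt2}{80\tau}=\frac m{40\tau}.$$

By (19), the response of $\zeta$ to a unit impulse after $t$ steps is $2^{-t/2}(\cos\frac{\pi t}4-\sin\frac{\pi t}4)$. Its absolute values sum to less than $5$, so $|\zeta^j|\le10\kappa w\le w$ for all $j$.

By (20), the argument of $\chi$ at $x^{k-1}$ is therefore at least $\vartheta m/(40\tau)-w=3w$. Hence $\alpha\,\partial_\zeta f_i(x^{k-1})=\epsilon_i\kappa w$ for every $i$.

*Step 4 (the burst).* Each index is refreshed in iterations $j_0+1,\dots,k-1$ with probability at most $pm\le1/12$. By Markov's inequality, with probability at least $1/2$, at least $5n/6$ entries of $a^{k-1}$ are still zero.

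On this event, the $\zeta$-components of $\alpha(\nabla f_i(x^{k-1})-a_i^{k-1})$ take each of the values $\pm\kappa w$ at least $n/6$ times. Their population variance is at least $\kappa^2w^2/3$. The conditional variance of $\zeta^k$ is thus at least $\delta(b)\kappa^2w^2/3$. Consequently,

$$\alpha\beta\,\mathbb E\|Ax^k\|^2\ge\tfrac12\mathbb E(\zeta^k)^2\ge\frac{\delta(b)\kappa^2w^2}{12}=\frac{\nu m}{24(160\tau)^2}.$$

Since $m\ge H/24$, $\tau\le11\sqrt k$, $\Phi^0\le5$, and $\nu H\ge48$, the theorem follows. ∎

### G. Proof of Theorem 4

Let $\Omega_j=\{u^0,\dots,u^j\in\mathcal U\}$ and $Y_j=\mathbb E[\mathbf 1_{\Omega_j}Z_j]$. By (12), $Y_0\le16\Phi^0$. For $i\ge j$, (10) gives

$$\|u^i-Tu^i\|_M\le\|T^{i-j+1}u^j-T^{i-j}u^j\|_M+\|e_j^{i+1}-e_j^i\|_M+\sqrt2\,\alpha\|\xi^i\| .$$

Square this and average over $j+q\le i<j+2q$. Use the hypothesis, (14), the inclusion $\Omega_i\subseteq\Omega_j$, and $\mathbb E\|u^j-u^*\|_M^2\le\Phi^0$. Some deterministic $i$ in this range then satisfies

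$$Y_i\le C\Lambda^2(1+\Phi^0)\,q^{-2r}+\frac{C}{p^2q}\,Y_j .$$

For large $k$, let $N=\lceil2r\rceil$ and $q=\lfloor(k-2)/(2N)\rfloor$. Apply the last bound $N$ times, starting from $j=0$. This produces $j\le k-2$ with $Y_j=\mathcal O(q^{-2r}+q^{-N})=\mathcal O(k^{-2r})$. By (14), $\mathbb E[\mathbf 1_\Omega\sup_{i\ge k}\mathcal K^i]\le CY_j/p^2$. ∎

## References

[1] Y. Liu, J. Geng, F. Shang, W. An, H. Liu, and Q. Zhu, "Loopless variance reduced stochastic ADMM for equality constrained problems in IoT applications," *IEEE Internet Things J.*, 2022, doi: 10.1109/JIOT.2021.3095561.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, 2011.

[3] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

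[4] S. Zheng and J. T. Kwok, "Stochastic variance-reduced ADMM," 2016, arXiv:1604.07070.

[5] T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams, "Variance reduced stochastic gradient descent with neighbors," in *Proc. NIPS*, 2015.

[6] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," in *Proc. ALT*, 2020.

[7] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *Proc. NIPS*, 2014.

[8] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numer. Math.*, vol. 130, 2015.

[9] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

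[10] G. Banjac, P. Goulart, B. Stellato, and S. Boyd, "Infeasibility detection in the alternating direction method of multipliers for convex optimization," *J. Optim. Theory Appl.*, vol. 183, 2019.

[11] D. Applegate, M. Díaz, H. Lu, and M. Lubin, "Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming," *SIAM J. Optim.*, vol. 34, 2024.

[12] F. Pedregosa, K. Fatras, and M. Casotto, "Proximal splitting meets variance reduction," 2018, arXiv:1806.07294.

[13] A. Salim, L. Condat, K. Mishchenko, and P. Richtárik, "Dualize, split, randomize: Toward fast nonsmooth optimization algorithms," 2020, arXiv:2004.02635.

[14] D. Davis, "SMART: The stochastic monotone aggregated root-finding algorithm," 2016, arXiv:1601.00698.

[15] C. Fang, F. Cheng, and Z. Lin, "Faster and non-ergodic O(1/K) stochastic alternating direction method of multipliers," in *Proc. NIPS*, 2017.

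[16] X. Cai, A. Alacaoglu, and J. Diakonikolas, "Variance reduced Halpern iteration for finite-sum monotone inclusions," in *Proc. ICLR*, 2024.

[17] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," 2025, arXiv:2507.11274.

[18] K. K. T. Vaidyan, M. P. Friedlander, and A. Alacaoglu, "Convergence rate of the last iterate of stochastic proximal algorithms," 2026, arXiv:2602.05489.

[19] R. Tamizholi, S. Chandak, and R. Singh, "Optimal last-iterate bounds for nonexpansive stochastic approximation," 2026, arXiv:2611.13846.

[20] L. Condat, "A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, 2013.

[21] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

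[22] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in *Proc. ICML*, 2016.

[23] A. Gupta and W. B. Haskell, "Convergence of recursive stochastic algorithms using Wasserstein divergence," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

[24] J. Paeng, J. Park, and E. K. Ryu, "Coordinate-update algorithms can efficiently detect infeasible optimization problems," arXiv preprint, 2023.

[25] A. Pazy, "Asymptotic behavior of contractions in Hilbert space," *Israel J. Math.*, vol. 9, 1971.

[26] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston J. Math.*, vol. 4, 1978.

[27] B. Davis, "On the integrability of the martingale square function," *Israel J. Math.*, vol. 8, 1970.
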